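# Bi-RAY: Near-Optimal Query Complexity for Fully Actuated, Hidden-Convex Bilevel Problems with Unknown Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leader who sees only exact responses and its own cost. The follower's cost, the follower's constraint set, and the matrix through which incentives act are all unknown. We assume that this matrix is square and invertible, that the follower is smooth and strongly convex with a known strictly feasible point, that the leader's cost is convex when written in terms of the response, and that the incentive set contains a ball whose radius does not depend on the accuracy. We propose Bi-RAY, a randomized method that finds a *global* $\epsilon$-minimizer in dimension $m$ with $\tilde O(m^2)$ response queries. The accuracy and all condition numbers enter only through logarithms. Bi-RAY steers the response to a random boundary point of the unknown constraint set and reads a supporting hyperplane from nearby responses. Every unsuccessful attempt to do so is converted into valid information about the coupling. We also prove that every randomized method needs $\Omega(m^2)$ queries, already for a linear leader and a quadratic follower with polynomial condition numbers. Removing one incentive coordinate, or shrinking the incentive ball by a constant factor, can make the problem exponentially hard. All bounds count queries, not arithmetic operations.

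## I. Introduction

An operator of a power grid, a road network or a market often acts only through incentives. It announces a signal, agents solve constrained problems of their own, and the operator observes the result. Choosing the signal is a bilevel problem whose lower level is available only through a response oracle.

Two difficulties arise together. The operator does not know the agents' costs or limits, and often does not know how its signal enters their objectives. The limits also make the response nonsmooth, and constant wherever the agents are saturated. A stationary point can then be as bad as any feasible point.

The first line of work accepts an arbitrary Lipschitz response and looks for stationary points. Jiang and Bolognani [1] smooth only the response Jacobian and reach their Frank–Wolfe certificate in $O(n^{3/2}\epsilon^{-5})$ queries, where $n$ is the number of incentives. Fischer and Paccagnan [2] use a related estimator for Goldstein stationarity. Black-box smoothing finds a $(\delta,\epsilon)$-Goldstein point in $O(n\delta^{-1}\epsilon^{-3})$ queries [3]. These methods need no model, but they do not bound the optimality gap.

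The second line of work obtains global guarantees when the leader knows how its incentives act [4]–[7]. The closest result is by Roth, Ullman and Wu [5]. They observe that a cost which is nonconvex in the prices can be convex in the response. With known coupling and a known constraint set, they minimize it using $\tilde O(m^{4.5})$ evaluations, each of which requires a search for the prices that induce a prescribed response. Substituting the method of Lee, Sidford and Vempala [8] leaves $\tilde O(m^2)$ such searches, or $\tilde O(m^3)$ responses if each search uses cutting planes.

We ask for global optimality under the information pattern of [1], whose test problem $y(x)=\Pi_{\mathcal Y}(d+Ax)$ has $d$, $A$ and $\mathcal Y$ all hidden from the leader. If $A$ were known, a saturating incentive would point out a normal direction of $\mathcal Y$. If $\mathcal Y$ were known, any missed target in $\mathcal Y$ would reveal a constraint on $A$. When both are unknown, a missed target may be infeasible, or the leader may be pushing in the wrong direction. We resolve this ambiguity and obtain three results.

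- **Upper bound.** For fully actuated, hidden-convex problems (Assumptions 1–3), Bi-RAY finds a global $\epsilon$-minimizer with $\tilde O(m^2)$ queries (Theorem 1). For smooth followers this improves the $\tilde O(m^3)$ bound above, with knowledge of neither the coupling nor the constraint set.
- **Matching lower bound.** Every randomized method needs more than $m^2/24$ exact queries for large $m$, on instances whose condition numbers and inverse accuracy are polynomial in $m$ (Theorem 2). Thus Theorem 1 is optimal up to logarithmic factors.
- **Limits of the model.** With $m-1$ incentives, or with an incentive ball that is smaller by a constant factor, exponentially many queries can be necessary (Proposition 4).

Several ingredients are known. Updating a matrix while querying a zero of its current estimate comes from $\Phi$-regret minimization and expected variational inequalities [9], [10]. Obtaining a separating hyperplane at a randomly perturbed point is the idea of [8]. The reduction from detecting a small eigenvalue to quadratic optimization follows Braverman et al. [11], who count matrix–vector products. Recent lower bounds for exact function values [12] use nonsmooth functions, whereas we need a quadratic one. The main new steps are Lemma 2, which pays for wrong infeasibility verdicts with information about the coupling, and the slicing argument in Theorem 2.

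Section II states the model. Section III develops the geometry, and Section IV gives the algorithm and its analysis. Section V contains the lower bounds, and Section VI concludes.

### A. Notation and Preliminaries

*Notation.* $\mathbb B$ is the Euclidean unit ball and $\mathbb B(u,r)=u+r\mathbb B$. For matrices, $\|\cdot\|$ is the operator norm and $\mathbb B_F(A,r)$ is a Frobenius ball. We write $\lambda_j(C)$ for the $j$th smallest eigenvalue of $C$, $\Pi$ for Euclidean projection, and $N_{\mathcal Y}(y)$ for the normal cone. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

*Convex geometry.* Grünbaum's theorem [13] states that a closed halfspace whose interior does not contain the centroid of a convex body contains at most a fraction $1-1/e<e^{-1/3}$ of its volume. We call intersection with such a halfspace a *centroid cut*. If $w$ is uniform on the unit sphere of $\mathbb R^m$ and $e$ is a unit vector, then $\Pr(\langle w,e\rangle\ge t)\le \exp(-mt^2/2)$ for $t\ge0$ [14].

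## II. Problem Formulation

We study

$$
\min_{x\in\mathcal X}\ \tilde\varphi(x):=\varphi(x,y(x)),\qquad 
y(x)=\arg\min_{y\in\mathcal Y}\ c(y)-\langle Ax,y\rangle , \tag{P}
$$

with $x,y\in\mathbb R^m$ and $m\ge2$. A query $x\in\mathcal X$ returns $y(x)$ and $\tilde\varphi(x)$. The leader does not know $c$, $\mathcal Y$ or $A$, and need not know $\varphi$.

Put $F=\nabla c$. We use only the optimality condition

$$
\nu(x):=Ax-F(y(x))\in N_{\mathcal Y}(y(x)). \tag{1}
$$

The upper bound therefore also covers followers who play a strongly monotone game with pseudo-gradient $F$.

**Assumption 1 (Lower level).** The leader knows $\rho,\mu\in(0,1]$ and $L\ge1$ such that:

- $\mathcal Y$ is closed and convex, and $\rho\mathbb B\subseteq\mathcal Y\subseteq\mathbb B$;
- on $\mathcal Y$, the map $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\|F\|\le1$;
- all singular values of $A$ lie in $[1,L]$.

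The constants equal to one only fix the units. No smoothness or constraint representation is required of $\partial\mathcal Y$.

**Assumption 2 (Feasible set).** $\mathcal X\supseteq(9/\rho)\mathbb B$.

**Assumption 3 (Hidden convexity).** There is a convex, 1-Lipschitz function $\psi$ on $\mathcal Y$ such that $\tilde\varphi(x)\ge\psi(y(x))$ for all $x\in\mathcal X$, with equality whenever $y(x)\in\operatorname{int}\mathcal Y$.

We extend $\psi$ to a convex 1-Lipschitz function on $\mathbb R^m$ by $u\mapsto\min_{v\in\mathcal Y}\{\psi(v)+\|u-v\|\}$. Write $\psi^*=\min_{\mathcal Y}\psi$, so that $\psi^*\le\inf_{\mathcal X}\tilde\varphi$.

**Remark 1 (Examples).** Up to scaling, Assumption 3 holds in the following cases, where $\psi_0$ is convex and Lipschitz.

1. $\varphi=\psi_0(y)$. This includes tracking an unreachable reference.
2. $\varphi=\psi_0(y)+\langle Ax,y\rangle$, and $\langle F(y),y\rangle$ is convex. Here the leader pays the incentive, as in [5]. The inequality follows from (1) and $0\in\mathcal Y$.
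3. $\varphi=\psi_0(y)+\|x-x_{\rm ref}\|^2$ and $y(x)=\Pi_{\mathcal Y}(d+Ax)$, where $A$ is a multiple of an orthogonal matrix and $d+Ax_{\rm ref}\in\mathcal Y$. The inequality follows because projections are nonexpansive.

**Remark 2 (Scope).** With more incentives than responses, the results apply on any $m$-dimensional subspace of incentives on which the assumptions hold. Problems with fewer incentives than responses, including the experiments of [1], are not covered. Proposition 4 shows that no polynomial bound holds for that class.

## III. Nonsmooth Bilevel Boundary Geometry

Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $p\in(0,1)$. We use the parameters

$$
\begin{gathered}
R=\frac8\rho,\qquad \delta=\frac{\epsilon\rho}{4},\qquad T=\Big\lceil 3m\ln\frac1\delta\Big\rceil,\qquad \tau=\frac{p\rho^2\delta}{12mT},\qquad \Lambda=\frac{5LR}{\tau},\\
\alpha=\frac{\mu}{8L\Lambda},\qquad s=\frac{\delta\mu\tau\alpha^2}{32Lm},\qquad \xi=\frac{\rho s}{20\Lambda},\qquad \eta=\frac{\mu\xi^2}{32LR},\qquad \omega=\frac\eta2 .
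\end{gathered}\tag{2}
$$

The logarithm of each has absolute value $O(\ell)$, where

$$
\ell=\ln\frac{2mL}{\mu\rho\epsilon p}.
$$

Assumptions 1–3 are in force throughout Sections III and IV.

### A. Response Inequalities

**Proposition 1.** For all incentives $x,x'$, all $v\in\mathcal Y$ and all unit vectors $w$,

$$\langle y(x)-v,\ Ax-F(v)\rangle\ge\mu\|y(x)-v\|^2, \tag{3}$$

$$\langle y(x)-y(x'),\ A(x-x')\rangle\ge\mu\|y(x)-y(x')\|^2, \tag{4}$$

$$\langle y(Rw),\ Aw\rangle\ge 3\rho/4. \tag{5}$$

In particular, $y(\cdot)$ is $(L/\mu)$-Lipschitz. If $\|x\|\ge2$, then $y(x)\in\partial\mathcal Y$.

*Proof.* By (1), $\langle Ax-F(y(x)),y(x)-v\rangle\ge0$. Adding the strong monotonicity inequality gives (3). Writing the same optimality condition at $x$ and at $x'$, and adding, gives (4). Taking $x=Rw$ and $v=\rho Aw/\|Aw\|$ gives $\langle y(Rw),Aw\rangle\ge\rho-2/R$, which is (5). Finally, $\|x\|\ge2$ implies $\|\nu(x)\|\ge1$, so the normal cone at $y(x)$ is nontrivial. ∎

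### B. Regular Points

Let $\gamma(u)=\inf\{\lambda>0:u\in\lambda\mathcal Y\}$ be the gauge of $\mathcal Y$. It is convex, positively homogeneous and $(1/\rho)$-Lipschitz. The ray through $u\ne0$ leaves $\mathcal Y$ at $u/\gamma(u)$. Although $\mathcal Y$ may have corners, a random ray usually meets its boundary at a point of bounded curvature.

**Definition 1.** A convex function $f:\mathbb R^m\to\mathbb R$ is *$\sigma$-regular at $u$* if there is $h$ such that

$$
f(u')\le f(u)+\langle h,u'-u\rangle+\frac{\|u'-u\|^2}{2\sigma}\qquad\text{for all }u' .
$$

In that case $f$ is differentiable at $u$, and $h=\nabla f(u)$.

**Proposition 2.** Let $f$ be convex and $M$-Lipschitz.

1. If $f$ is $\sigma$-regular at $u$, then $\|h'-\nabla f(u)\|\le2\|u'-u\|/\sigma$ for every $u'$ and every $h'\in\partial f(u')$.
2. If $u$ is uniform in a ball of radius $r$, then $f$ is $\sigma$-regular at $u$ with probability at least $1-mM\sigma/r$.

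The proof, a sliding-paraboloid argument in the style of [15], is in Appendix A.

### C. Admissible Coupling Sets

The algorithm keeps a set of candidate couplings, starting from $\mathcal K_0=\{A':\|A'\|\le2L\}$.

**Definition 2.** A compact convex set $\mathcal K$ is *admissible* if $\mathbb B_F(A,\omega)\subseteq\mathcal K\subseteq\mathcal K_0$.

Our subroutines only shrink $\mathcal K$. Let $\Delta$ denote the decrease of $\ln\operatorname{vol}\mathcal K$ during one call. As long as $\mathcal K$ stays admissible,

$$
\sum_{\text{all calls}}\Delta\le m^2\ln\frac{2L\sqrt m}{\omega}=O(m^2\ell). \tag{6}
$$

To pursue a target $v$, we use a joint set $\mathcal J\subseteq\mathcal K\times2\mathbb B$ of pairs $(A',z')$, where $z'$ is a guess for $F(v)$. Let $(\bar A,\bar z)$ be its centroid. We apply two kinds of cuts.

- **Rank cut.** If $\sigma_{\min}(\bar A)\le\rho/4$, choose a unit vector $w$ with $\|\bar Aw\|\le\rho/4$. Query $Rw$ and impose $\langle y(Rw),(A'-\bar A)w\rangle\ge0$.
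- **Target cut at $x$.** Impose $\langle y(x)-v,A'x-z'\rangle\ge0$.

A rank cut is a centroid cut, since $y(Rw)\ne0$ by (5). When no rank cut applies, $\bar A$ is invertible and $\|\bar A^{-1}\bar z\|<R$.

Target cuts may be false when $v\notin\mathcal Y$. The next result shows that they remain true if $v$ is much closer to $\mathcal Y$ than it is to the observed responses.

**Proposition 3.** Let $\mathcal K$ be admissible, $\|v\|\le2$ and $\operatorname{dist}(v,\mathcal Y)\le2\eta$. Let $\mathcal J$ be obtained from $\mathcal K\times2\mathbb B$ by rank cuts and by target cuts for $v$ at points with $\|x\|\le R$ and $\|y(x)-v\|>\xi$. Then the projection $\mathcal K'$ of $\mathcal J$ onto the matrix coordinates is admissible, and

$$
\frac{\operatorname{vol}\mathcal K'}{\operatorname{vol}\mathcal K}\le\Big(\frac{8m}{\omega}\Big)^m\frac{\operatorname{vol}\mathcal J}{\operatorname{vol}(\mathcal K\times2\mathbb B)} . \tag{7}
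$$

*Proof.* Choose $v_0\in\mathcal Y$ with $\|v-v_0\|\le2\eta$. We first show that every cut keeps $\mathbb B_F(A,\omega)\times\mathbb B(F(v_0),\omega)$.

For a rank cut, (5) gives $\langle y(Rw),(A'-\bar A)w\rangle\ge3\rho/4-\omega-\rho/4\ge0$ on this set.

For a target cut, $\|y(x)-v_0\|\ge\xi/2$, so (3) gives

$$
\langle y(x)-v,Ax-F(v_0)\rangle\ge\frac{\mu\xi^2}{4}-2\eta(LR+1)\ge\frac{\mu\xi^2}{8}.
$$

Moving $A$ and $F(v_0)$ by at most $\omega$ each changes the left side by at most $3\omega(R+1)\le\mu\xi^2/8$. Hence $\mathcal K'$ is admissible.

The volume bound is an inequality of Rogers–Shephard type [16]. For $A'\in\mathcal K'$, convexity shows that the fiber of $\mathcal J$ over $(1-\frac1m)A'+\frac1mA$ contains a ball of radius $\omega/m$. By Fubini's theorem,

$$
\operatorname{vol}\mathcal J\ge\Big(1-\frac1m\Big)^{m^2}\Big(\frac\omega m\Big)^m\operatorname{vol}\mathcal K'\operatorname{vol}\mathbb B\ge\Big(\frac{\omega}{4m}\Big)^m\operatorname{vol}\mathcal K'\operatorname{vol}\mathbb B .
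$$

This is (7). ∎

## IV. Solution Methods

Bi-RAY runs $T=\tilde O(m)$ cutting-plane steps in the space of responses. It uses three subroutines, which share the set $\mathcal K$. Each call costs $\tilde O(m+\Delta)$ queries, so by (6) the cost of learning the coupling is paid only once.

### A. Inducing a Feasible Response

The subroutine **Induce**$(v)$ starts from $\mathcal J=\mathcal K\times2\mathbb B$ and repeats the following step. If a rank cut applies, it makes that cut. Otherwise it queries $x=\bar A^{-1}\bar z$. If $\|y(x)-v\|>\xi$, it makes the target cut at $x$. If not, it replaces $\mathcal K$ by the projection of $\mathcal J$ and returns $x$.

**Lemma 1.** If $\mathcal K$ is admissible and $v\in\mathcal Y$, then Induce$(v)$ returns $x$ with $\|x\|\le R$ and $\|y(x)-v\|\le\xi$. It keeps $\mathcal K$ admissible and uses $O(m\ell+\Delta)$ queries.

*Proof.* Since $\bar Ax=\bar z$, each target cut is a centroid cut. After $k$ cuts, Proposition 3 shows that the projection $\mathcal K'$ is admissible and

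$$
k\le3\ln\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal K'}+3m\ln\frac{8m}{\omega}.
$$

Admissibility bounds the right side, so the procedure stops. ∎

### B. Reaching the Boundary Along a Ray

Given a unit vector $e$, we want a large incentive whose response lies near the ray $\mathbb R_+e$. We bisect along the ray. Certifying that a point lies outside $\mathcal Y$ could take order $m^2$ queries, so we stop each test after $\tilde O(m)$ queries and accept that its verdict OUT may be wrong.

> **Algorithm 1: Shoot$(e)$**
>
> 1. Set $\theta^-=0$ and $\theta^+=2$.
> 2. While $\theta^+-\theta^->\eta$, put $\theta=(\theta^-+\theta^+)/2$ and run Test$(\theta e)$. On IN, set $\theta^-=\theta$. On OUT, set $\theta^+=\theta$ and store the final set $\mathcal J$ of that test.
> 3. Replace $\mathcal K$ by the projection of the last stored $\mathcal J$, and go to line 1.
>
> **Test$(v)$.** Set $\mathcal J=\mathcal K\times2\mathbb B$ and $\mathcal S=\{a\in\mathbb B:\langle a,v\rangle\ge0\}$. Repeat:
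>
> - (a) If $\operatorname{vol}\mathcal S<(\eta/6)^m\operatorname{vol}\mathbb B$, return IN.
> - (b) If $\operatorname{vol}\mathcal J\le(\omega/(16m))^m\operatorname{vol}(\mathcal K\times2\mathbb B)$, return OUT.
> - (c) If a rank cut applies, make it and go to (a).
> - (d) Let $\bar a$ be the centroid of $\mathcal S$. Query $x=\bar A^{-1}(\bar z+\lambda\bar a)$, where $\lambda>0$ is chosen so that $\|x\|=R$.
> - (e) If $\operatorname{dist}(y(x),\mathbb R_+e)\le\xi$, **terminate Shoot** and return $x$.
> - (f) If $\langle\bar a,y(x)-v\rangle>0$, impose $\langle a,v-y(x)\rangle\ge0$ on $\mathcal S$. Otherwise make the target cut at $x$ on $\mathcal J$.

Step (d) is well defined. Indeed $\|\bar A^{-1}\bar z\|<R$, and $\bar a\ne0$ because $\bar a$ is interior to $\mathcal S$.

**Lemma 2.** Let $\mathcal K$ be admissible and $b=e/\gamma(e)$. Then Shoot$(e)$ returns $x$ with $\|x\|=R$ and $\|y(x)-b\|\le2\xi/\rho$. It keeps $\mathcal K$ admissible and uses $O(\ell^2(m+\Delta))$ queries.

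*Proof.* **Each test is short.** In the first case of (f), the cut removes $\bar a$ from $\mathcal S$. In the second case,

$$
\langle y(x)-v,\bar Ax-\bar z\rangle=\lambda\langle y(x)-v,\bar a\rangle\le0,
$$

and $y(x)\ne v$ by (e). Thus every query that does not terminate Shoot produces a centroid cut of $\mathcal S$ or of $\mathcal J$. A test therefore uses $O(m\ell)$ queries, and one pass through lines 1–2 uses $O(m\ell^2)$.

**The verdict IN is reliable.** Suppose $\operatorname{dist}(v,\mathcal Y)>\eta$. Then some unit vector $a^*$ satisfies $\langle a^*,v-y\rangle>\eta$ for all $y\in\mathcal Y$, including $y=0$. Since $\|v-y\|\le3$, the ball $\mathbb B(a^*/2,\eta/6)$ stays inside $\mathcal S$, and the test cannot return IN. Hence $\operatorname{dist}(\theta^-e,\mathcal Y)\le\eta$ at all times.

**An unsuccessful pass yields valid cuts.** Suppose a pass reaches line 3. Then $\theta^-\le1+\eta$, so $\theta^+<2$ and some test returned OUT. The last such test had the target $v=\theta^+e$, and

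$$
\operatorname{dist}(v,\mathcal Y)\le(\theta^+-\theta^-)+\eta\le2\eta .
$$

Step (e) never terminated the call, so all target cuts of this test had $\|y(x)-v\|>\xi$. Proposition 3 therefore applies, whether or not the verdict was correct. Together with (b), it shows that line 3 keeps $\mathcal K$ admissible and multiplies its volume by at most $2^{-m}$. The procedure thus stops after at most $1+\Delta/(m\ln2)$ passes.

**The output is near $b$.** At termination, $\|y(x)-\theta e\|\le\xi$ for some $\theta\ge0$, and $\gamma(y(x))=1$ by Proposition 1. Thus $|\gamma(\theta e)-1|\le\xi/\rho$. Since $\theta e=\gamma(\theta e)b$ and $\|b\|\le1$, we obtain $\|y(x)-b\|\le\xi+\xi/\rho\le2\xi/\rho$. ∎

### C. Gradients and Normals from Response Chords

Perturbing the incentive moves the response along a short chord. At an interior point, the changes in cost along $m$ independent chords determine $\nabla\psi$. At a regular boundary point, $m-1$ independent chords determine the normal. We aim each perturbation at a direction that is still missing. It either supplies that direction or refutes the current estimate of $A$.

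> **Algorithm 2: Chords$(x,j)$, with $j\in\{1,2\}$**
>
> 1. Set $C=0\in\mathbb R^{m\times m}$. While $\lambda_j(C)\le\alpha^2/2$, perform lines 2–5.
> 2. Let $E$ be spanned by orthonormal eigenvectors for the $j$ smallest eigenvalues of $C$, and let $\bar A$ be the centroid of $\mathcal K$. Choose $j$ orthonormal vectors in $\{w:\bar Aw\in E\}$.
> 3. Query $x+sw$ for each of them. Keep the $w$ for which $d=y(x+sw)-y(x)$ is longest. If $\|d\|<s/(2\Lambda)$, abort. Otherwise put $q=d/\|d\|$.
> 4. If $\langle q,\bar Aw\rangle\le\mu/(4\Lambda)$, impose $\langle q,(A'-\bar A)w\rangle\ge0$ on $\mathcal K$.
> 5. Otherwise add $qq^\top$ to $C$, and record $q$ and the slope $\kappa=(\tilde\varphi(x+sw)-\tilde\varphi(x))/\|d\|$.
> 6. If $j=1$, return $\hat h=C^{-1}\sum_i\kappa_iq_i$. If $j=2$, return a unit eigenvector $a$ for $\lambda_1(C)$.

The subspace in line 2 has dimension at least $j$, even if $\bar A$ is singular.

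**Lemma 3.** If $\mathcal K$ is admissible and $\|x\|\le R$, then Chords$(x,j)$ keeps $\mathcal K$ admissible and uses $O(m\ell+\Delta)$ queries. Moreover:

1. Suppose $\mathbb B(u,\rho\delta/16)\subseteq\mathcal Y$, $\|y(x)-u\|\le\xi$, and $\psi$ is $\tau$-regular at $u$. Then Chords$(x,1)$ does not abort, and $\|\hat h-\nabla\psi(u)\|\le\delta/8$.
2. Suppose $\|x\|=R$, $b\in\partial\mathcal Y$, $\|y(x)-b\|\le2\xi/\rho$, and $\gamma$ is $\tau$-regular at $b$. Then Chords$(x,2)$ does not abort, and one of $\pm a$ is within $\delta/8$ of $\nabla\gamma(b)/\|\nabla\gamma(b)\|$.

The proof is in Appendix B.

### D. Bi-RAY Algorithm

> **Algorithm 3: Bi-RAY**
>
> 1. Set $\mathcal K=\mathcal K_0$ and $\mathcal V=\mathbb B$. Repeat lines 2–4 a total of $T$ times.
> 2. Let $\bar v$ be the centroid of $\mathcal V$. Draw $u$ uniformly from $\mathbb B(\bar v,\delta/4)$, and compute $x=\text{Shoot}(u/\|u\|)$.
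> 3. *Interior step.* If $\|u\|\le\|y(x)\|-\delta/8$, compute $x'=\text{Induce}(u)$ and $\hat h=\text{Chords}(x',1)$. Save $x'$ as a candidate. Impose $\langle\hat h,v-\bar v\rangle\le0$ on $\mathcal V$. If $\hat h=0$, make any cut through $\bar v$.
> 4. *Boundary step.* Otherwise compute $a=\text{Chords}(x,2)$, with its sign chosen so that $\langle a,u\rangle\ge0$. Impose $\langle a,v-\bar v\rangle\le0$ on $\mathcal V$.
> 5. Return the candidate $\hat x$ with the smallest observed cost.

If a subroutine aborts, or no candidate is saved, the algorithm reports failure.

### E. Convergence Analysis and Oracle Complexity

**Theorem 1 (Global optimization).** Under Assumptions 1–3, Bi-RAY makes

$$
O\!\left(m^2\ln^3\frac{2mL}{\mu\rho\epsilon p}\right)
$$

queries, all in $(9/\rho)\mathbb B$. With probability at least $1-p$, it returns $\hat x$ with

$$
\tilde\varphi(\hat x)\le\inf_{x\in\mathcal X}\tilde\varphi(x)+\epsilon .
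$$

*Proof.* In a given iteration put $b=u/\gamma(u)$. By Lemma 2 and (2), $\|y(x)-b\|\le2\xi/\rho\le\delta/16$.

**Number of queries.** In an interior step, $\|u\|\le\|b\|-\delta/16$. Hence $u=(1-\lambda)b$ with $\lambda\ge\delta/16$, and $\mathbb B(u,\rho\delta/16)\subseteq\mathcal Y$. So Induce is called only on feasible targets, and $\mathcal K$ is always admissible. Lemmas 1–3 and (6) bound the number of queries by

$$
O\Big(\ell^2\Big(Tm+\sum\Delta\Big)\Big)=O(m^2\ell^3).
$$

Every query has norm at most $R+1\le9/\rho$.

**A good event.** By Proposition 2, conditionally on the past, $\psi$ is $\tau$-regular at $u$ and $\gamma$ is $(2\tau/\rho)$-regular at $u$, except with probability

$$
\frac{4m\tau}{\delta}+\frac{8m\tau}{\rho^2\delta}\le\frac pT .
$$

Assume that both properties hold in all iterations. This has probability at least $1-p$. By homogeneity, $\gamma$ is $2\tau/(\rho\gamma(u))$-regular at $b$. Since $\gamma(u)\le2/\rho$, it is $\tau$-regular at $b$. Lemma 3 therefore applies to every call.

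Let $y^*$ minimize $\psi$ over $\mathcal Y$, and set

$$
\mathcal Z=\mathbb B\big((1-\epsilon/2)y^*,\,\delta\big).
$$

Then $\mathcal Z+\delta\mathbb B\subseteq\mathcal Y$, and $\psi\le\psi^*+\epsilon/2+\delta$ on $\mathcal Z$.

**Boundary steps keep $\mathcal Z$.** Put $a^*=\nabla\gamma(b)/\|\nabla\gamma(b)\|$. This is an outer normal of $\mathcal Y$ at $b$, and $\langle a^*,b\rangle\ge\rho>\delta/8$. The sign rule and Lemma 3 thus give $\|a-a^*\|\le\delta/8$. It follows that $\langle a,v-b\rangle\le\delta/4$ for all $v\in\mathcal Y$.

In a boundary step, $\|u\|\ge\|b\|-3\delta/16$. The points $u$ and $b$ lie on one ray and $\langle a,u\rangle\ge0$, so $\langle a,b-u\rangle\le3\delta/16$. Consequently,

$$
\langle a,v-\bar v\rangle\le\frac\delta4+\frac{3\delta}{16}+\frac\delta4\le\delta\qquad\text{for all }v\in\mathcal Y .
$$

Applying this to $v+\delta a$ shows that no point $v\in\mathcal Z$ is removed.

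**Some interior step produces a good candidate.** After $T$ centroid cuts, $\operatorname{vol}\mathcal V<\delta^m\operatorname{vol}\mathbb B=\operatorname{vol}\mathcal Z$. Some interior step therefore removes a point $v\in\mathcal Z$, and this point satisfies $\langle\hat h,v-\bar v\rangle\ge0$. Convexity and Lemma 3 give

$$
\psi(v)\ge\psi(u)+\langle\nabla\psi(u),v-u\rangle\ge\psi(u)-\frac\delta4-\frac\delta4 .
$$

The response $y(x')$ is within $\xi$ of $u$, so it is interior. By Assumption 3,

$$
\tilde\varphi(\hat x)\le\tilde\varphi(x')=\psi(y(x'))\le\psi(v)+\delta\le\psi^*+\frac\epsilon2+2\delta\le\psi^*+\epsilon .
$$

Since $\psi^*\le\inf_{\mathcal X}\tilde\varphi$, the proof is complete. ∎

**Remark 3 (Arithmetic cost).** The algorithm uses exact centroids and volumes of convex sets that the leader can describe without further queries. We do not analyze the cost of computing or approximating them.

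## V. Lower Bounds

### A. The Quadratic Rate Is Optimal

**Theorem 2.** For all sufficiently large $m$, there is a family of instances satisfying Assumptions 1–3 with

$$
\mathcal X=\mathbb R^m,\qquad \rho=\Theta(m^{-2}),\qquad \mu=\Theta(m^{-4}),\qquad L=\Theta(m^4),
$$

a quadratic follower cost, an ellipsoidal constraint set and a known linear leader cost, for which the following holds. Any randomized algorithm that makes at most $Q$ queries and returns a $1/(20\sqrt m)$-optimal incentive with probability at least $2/3$ on every instance has $Q>m^2/24$.

*Proof.* **The instances.** Let $\mathcal H=\{H=H^\top\succeq0:\operatorname{tr}H=m\}$. This is a convex body of dimension $N=m(m+1)/2-1$. Put $t=1/(256mN)$ and $G=H+tI$. For $H\in\mathcal H$ and a unit vector $e$, define

$$
\mathcal Y=\{y:y^\top Gy\le t\},\qquad c(y)=\frac{y^\top Gy}{2(m+1)},\qquad A=\frac Gt,\qquad \varphi=-\langle e,y\rangle .
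$$

The assumptions hold with $\rho=\sqrt{t/(m+1)}$, $\mu=t/(m+1)$ and $L=(m+1)/t$.

The follower projects $Lx$ onto $\mathcal Y$ in the $G$-norm. Hence $y(0)=0$, and for $x\ne0$,

$$
y(x)=x\,\min\Big\{L,\sqrt{t/(x^\top Gx)}\Big\}.
$$

Each response can therefore be computed from one linear measurement of $H$, namely $x^\top Hx$.

**An optimizer detects small eigenvalues.** Run the algorithm six times, with independent uniform vectors $e$, and query each of its outputs. Accept if one of these six responses has norm at least $1/(8\sqrt m)$. This test uses at most $6(Q+1)$ measurements.

Acceptance implies $\lambda_1(H)\le64mt$, by the definition of $\mathcal Y$. Conversely, consider the event $\mathcal E=\{\lambda_1(H)<t\}$, and let $w$ be a corresponding unit eigenvector. Then $\pm w/\sqrt2\in\mathcal Y$. The density of $\langle e,w\rangle$ is at most $\sqrt{m/(2\pi)}$, so $|\langle e,w\rangle|\ge1/(4\sqrt m)$ with probability at least $3/4$. In that case a successful run gives a response of norm at least

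$$
\frac1{4\sqrt{2m}}-\frac1{20\sqrt m}\ge\frac1{8\sqrt m}.
$$

So for every $H\in\mathcal E$, each run causes acceptance with probability at least $1/2$. The test rejects such an $H$ with probability at most $1/64$.

**The prior.** Draw $H$ uniformly from $\mathcal H$. For $\theta\in[0,1]$ we have $\{H\in\mathcal H:H\succeq\theta I\}=\theta I+(1-\theta)\mathcal H$. Therefore

$$
\Pr(\lambda_1(H)\le\theta)=1-(1-\theta)^N\le N\theta .
$$

This gives

$$
\Pr(\text{reject})\ge1-64mtN=\frac34,\qquad \Pr(\text{reject and }\mathcal E)\le\frac{Nt}{64}. \tag{8}
$$

Let $X$ be an $m\times(m+1)$ standard Gaussian matrix. The Wishart matrix $XX^\top$ has density proportional to $\exp(-\operatorname{tr}(\cdot)/2)$ on the positive semidefinite cone [17]. Thus $H$ has the law of $mXX^\top/\operatorname{tr}(XX^\top)$. In probability, $\|X\|^2/m\to4$ [18] and $\operatorname{tr}(XX^\top)/m^2\to1$. Hence $\Pr(\|H\|\le5)\ge3/4$ for large $m$.

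**A large slice cannot exclude $\mathcal E$.** Suppose that $6(Q+1)\le N/2$. Condition on the random choices of the test and on all measurement values. Each measurement is a linear functional chosen from earlier information. By induction and Fubini's theorem, $H$ is almost surely conditionally uniform on an affine slice $\Sigma$ of $\mathcal H$ with $\dim\Sigma\ge N/2$.

Call $\Sigma$ *good* if it contains a matrix $H_0$ with $\|H_0\|\le5$. Since $H\in\Sigma$, the slice is good with probability at least $3/4$.

Let $\Sigma$ be good, and let $H'\in\Sigma$ satisfy $H'\succeq tI$. Then

$$
\frac{H'-(t/5)H_0}{1-t/5}
$$

is positive semidefinite and lies in the affine hull of $\Sigma$, so it belongs to $\Sigma$. It follows that

$$
\Sigma\setminus\mathcal E\subseteq\frac t5H_0+\Big(1-\frac t5\Big)\Sigma .
$$

The conditional probability of $\mathcal E$ is therefore at least $1-(1-t/5)^{N/2}\ge Nt/20$.

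Rejection and goodness are both determined by the conditioning, and they occur together with probability at least $1/2$. Hence $\Pr(\text{reject and }\mathcal E)\ge Nt/40$, which contradicts (8). We conclude that $Q>N/12-1\ge m^2/24$. ∎

On this family, Theorem 1 gives $O(m^2\ln^3m)$ queries. A leader who knew $A$ would need none, because $A$ determines the instance.

### B. Actuation and Incentive Range

**Proposition 4.** In each of the following settings, every randomized algorithm with $Q$ queries has the stated success probability on some instance. The leader's cost is a known convex function of $y$, and all assumptions not mentioned remain valid.

1. Let $A$ be $m\times(m-1)$, and let $\mathcal X=\mathbb R^{m-1}$. For suitable absolute constants $\rho,\mu,L,\epsilon$, the probability of returning an $\epsilon$-optimal point is at most $(Q+1)e^{-(m-1)/32}$.
2. Let $\rho\le1/12$, $\mu=1/3$, $L=1$ and $\mathcal X=\frac1{12\rho}\mathbb B$. Every point of $\mathcal Y$ can still be induced, but the probability of returning a $1/4$-optimal point is at most $(Q+1)e^{-2m\rho^2}$.

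The proof is in Appendix C. In the second family, the response is constant on $\frac16\mathbb B$ and has the largest possible cost there. The origin therefore satisfies the stationarity certificates of [1]–[3] exactly, for all small smoothing radii. This remains true if $\mathcal X$ is enlarged to satisfy Assumption 2, in which case Bi-RAY solves the problem globally.

## VI. Conclusions

We determined, up to logarithmic factors, the randomized query complexity of fully actuated, hidden-convex bilevel problems with exact responses and unknown follower cost, constraints and linear coupling. It is quadratic in the dimension, and the upper bound is polylogarithmic in the accuracy. The lower-level constraints, which cause the nonsmoothness, also supply the separating hyperplanes that the method needs.

The analysis leaves open the complexity with noisy responses, the best deterministic bound, and the exact power of the logarithm.

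## Appendix A. Proof of Proposition 2

Let $f$ be $\sigma$-regular at $u$, and put $h=\nabla f(u)$. Take $h'\in\partial f(u')$. At the point $u-\sigma(h-h')$, compare the subgradient lower bound from $u'$ with the upper bound of Definition 1. This yields

$$
\frac\sigma2\|h-h'\|^2\le f(u)-f(u')-\langle h',u-u'\rangle. \tag{9}
$$

By convexity, the right side is at most $\langle h-h',u-u'\rangle$. The first claim follows.

If $f$ is also $\sigma$-regular at $u'$, adding (9) to its symmetric version gives $\sigma\|h-h'\|^2\le\langle h-h',u-u'\rangle$. Hence the map $u\mapsto u-\sigma\nabla f(u)$ is nonexpansive on the closed set of regular points.

Let the sampling ball be $\mathbb B(u_0,r)$. We may assume $M\sigma<r$. For any $w\in\mathbb B(u_0,r-M\sigma)$, let $u$ maximize $f(u)-\|u-w\|^2/(2\sigma)$. Expanding the square shows that $f$ is $\sigma$-regular at $u$, with $\nabla f(u)=(u-w)/\sigma$. In particular $\|u-w\|\le M\sigma$, so $u\in\mathbb B(u_0,r)$.

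The regular points of $\mathbb B(u_0,r)$ therefore have a nonexpansive image that contains $\mathbb B(u_0,r-M\sigma)$. Their relative volume is at least $(1-M\sigma/r)^m\ge1-mM\sigma/r$. ∎

## Appendix B. Proof of Lemma 3

**Admissibility.** If line 3 does not abort, then (4) gives

$$
\langle q,Aw\rangle\ge\frac{\mu\|d\|}{s}\ge\frac{\mu}{2\Lambda}.
$$

Since $\omega\le\mu/(4\Lambda)$, the cut in line 4 keeps $\mathbb B_F(A,\omega)$. It is a centroid cut, so it occurs at most $3\Delta$ times.

**Number of recorded chords.** We use the determinant potential familiar from linear bandits. In line 5 we have $\bar Aw\in E$ and $\|\bar Aw\|\le2L$, so $\|\Pi_Eq\|\ge\alpha$. The eigenvalues of $C'=C+(\alpha^2/2)I$ on $E$ are at most $\alpha^2$. Thus $q^\top C'^{-1}q\ge1$, and adding $qq^\top$ at least doubles $\det C'$.

After $J$ additions, $\operatorname{tr}C=J$. The arithmetic–geometric mean inequality gives

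$$
2^{J/m}\le1+\frac{2J}{m\alpha^2}.
$$

Since $\alpha\le1/16$, this implies

$$
J\le4m\log_2(1/\alpha)\le m/\alpha. \tag{10}
$$

Each iteration uses at most two queries, which proves the query bound.

For the remaining claims, write $y=y(x)$, $y_w=y(x+sw)$ and $\xi'=2\xi/\rho=s/(10\Lambda)$.

**No abort in the interior case.** By (2), $\xi+sL/\mu<\rho\delta/16$. Hence $y$ and $y_w$ are interior points of $\mathcal Y$. Equation (1) gives $sAw=F(y_w)-F(y)$, so $\|d\|\ge s/L\ge s/(2\Lambda)$.

**No abort in the boundary case.** Put $h=\nabla\gamma(b)$, and let $P$ be the orthogonal projection onto $h^\perp$. For $x'\in\{x,x+sw\}$, the response $y(x')$ lies on $\partial\mathcal Y$, and $0<\|\nu(x')\|\le2LR$.

Write $\nu(x')=\lambda h'$, where $\lambda=\langle\nu(x'),y(x')\rangle\in(0,2LR]$. Then $h'\in\partial\gamma(y(x'))$. Proposition 2 gives

$$
\|P\nu(x')\|=\lambda\|P(h'-h)\|\le\frac{4LR}{\tau}\|y(x')-b\| .
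$$

Subtracting the two instances of (1) yields

$$
s\|PAw\|\le L\|d\|+\frac{4LR}{\tau}(\|d\|+2\xi')\le\Lambda(\|d\|+2\xi').
$$

The plane spanned by the two vectors in line 2 contains a unit vector $w_0$ with $Aw_0\perp h$. This vector has $\|PAw_0\|\ge1$, so one of the two chosen vectors has $\|PAw\|\ge1/\sqrt2$. For that vector,

$$
\|d\|\ge\frac{s}{\sqrt2\,\Lambda}-2\xi'\ge\frac{s}{2\Lambda}.
$$

**Accuracy.** Let $(f,u_0)$ be $(\psi,u)$ in the interior case and $(\gamma,b)$ in the boundary case. Put $h=\nabla f(u_0)$. Convexity and regularity give

$$
0\le f(v)-f(u_0)-\langle h,v-u_0\rangle\le\frac{\|v-u_0\|^2}{2\tau}\qquad\text{for all }v.
$$

For each recorded chord, $\|y-u_0\|\le\xi'\le\|d\|$, and hence $\|y_w-u_0\|\le2\|d\|$. Also $\|d\|\le sL/\mu$. Therefore

$$
\left|\frac{f(y_w)-f(y)}{\|d\|}-\langle h,q\rangle\right|\le\frac{2\|d\|}{\tau}\le\beta:=\frac{\delta\alpha^2}{16m}. \tag{11}
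$$

By (10), $\sqrt{2J}\,\beta/\alpha\le\delta/16$.

In the interior case, Assumption 3 shows that the quotient in (11) is the recorded slope $\kappa$. At termination, $\lambda_1(C)>\alpha^2/2$. The least-squares estimate thus satisfies

$$
\|\hat h-h\|\le\frac{\sqrt J\,\beta}{\sqrt{\lambda_1(C)}}\le\frac\delta{16}.
$$

In the boundary case, the quotient in (11) is zero. Moreover $\|h\|\ge1$, because $\langle h,b\rangle=1$. With $a^*=h/\|h\|$, we get $a^{*\top}Ca^*\le J\beta^2$. If $\vartheta$ is the angle between the lines spanned by $a$ and $a^*$, then

$$
a^{*\top}Ca^*\ge\lambda_2(C)\sin^2\vartheta\ge\frac{\alpha^2}{2}\sin^2\vartheta .
$$

So $\sin\vartheta\le\delta/16$, and one of $\pm a$ is within $\sqrt2\sin\vartheta\le\delta/8$ of $a^*$. ∎

## Appendix C. Proof of Proposition 4

Both parts use the same observation. Suppose that, for each fixed incentive, a random instance gives a fixed default response except with probability $\pi$, and that default responses are not near-optimal. Run the algorithm against the default responses. Its $Q$ queries and its output are then independent of the instance. By a union bound, it succeeds with probability at most $(Q+1)\pi$.

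**Part 1.** Let $a$ be uniform on the unit sphere of $\mathbb R^{m-1}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Choose an absolute constant $\lambda>0$ with $3\lambda\|\chi''\|_\infty\le1/4$ and $\lambda\|\chi'\|_\infty^2\le1/4$.

Use the coordinates $y=(u-\theta a,\theta)$, and define

$$
\mathcal Y=\{\|u\|\le2,\ |\theta|\le2\},\qquad c=\frac12\|u\|^2+\frac\lambda2\big(\theta-\chi(\langle a,u\rangle)\big)^2,\qquad Ax=(x,\langle a,x\rangle).
$$

On $\mathcal Y$, the second derivative of $c$ in the direction $(\dot u,\dot\theta)$ is

$$
\|\dot u\|^2+\lambda\big(\dot\theta-\chi'\langle a,\dot u\rangle\big)^2-\lambda(\theta-\chi)\chi''\langle a,\dot u\rangle^2\ \ge\ \frac12\|\dot u\|^2+\frac\lambda2\dot\theta^2 .
$$

The gradient and Hessian of $c$ are bounded by absolute constants, and the change of coordinates is uniformly well conditioned. The set $\mathcal Y$ contains $\mathbb B$, and the singular values of $A$ lie in $[1,\sqrt2]$. The required normalization thus holds after rescaling by absolute constants.

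Since $\langle Ax,y\rangle=\langle x,u\rangle$, the response is $u=\Pi_{2\mathbb B}(x)$ and $\theta=\chi(\langle a,u\rangle)$. Take $\varphi=\|y-(0,1)\|^2$, which vanishes at $x=a$. Unless $\langle a,\Pi_{2\mathbb B}(x)\rangle>1/2$, the response is $(\Pi_{2\mathbb B}(x),0)$, with cost at least $1$. The spherical cap bound gives $\pi\le e^{-(m-1)/32}$.

**Part 2.** Fix a unit vector $e$, let $A$ be a uniformly random orthogonal matrix, and set

$$
\mathcal Y=\operatorname{conv}(\{e\}\cup\rho\mathbb B),\qquad c(y)=\frac16\|y-2e\|^2,\qquad \varphi=\frac12\|y\|^2 .
$$

Every $v\in\mathcal Y$ is induced by $A^{-1}F(v)\in\mathbb B\subseteq\mathcal X$, so the optimal cost is $0$.

By (1), $y(x)=e$ exactly when $\nu=Ax+e/3$ satisfies $\langle\nu,e\rangle\ge\rho\|\nu\|$. For $x\in\mathcal X$, we have $\rho\|\nu\|\le1/12+1/36<1/6$. Hence the response is $e$, with cost $1/2$, unless $\langle Ax,e\rangle<-1/6$. Since $\|x\|\le1/(12\rho)$, the spherical cap bound gives $\pi\le \exp(-2m\rho^2)$. ∎
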